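# One More Frame: Tight Error Analyses of Training-Free Video Extension

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free methods build long videos from a diffusion network trained on $n$-frame clips. Existing error bounds for auto-regressive generation require accurate scores when clean frames sit beside pure noise. We study networks that are accurate only when the noise levels in a clip differ by at most $\gamma$. Our videos are stationary and Markov of order $n-1$, so they have no history forgetting. Their frames have dimension $d$ and second moment at most $e^T$. Their scores are $L$-Lipschitz at all noise levels, and a frame at noise level $T$ is conditionally strongly log-concave. Suppose that $K>n$ frames are wanted, $d\ge L\ge C$, and $T-\gamma\ge C\log(ndKT)$, where $C$ is an absolute constant. We prove that the worst-case number of black-box network calls needed for constant total variation error is $\exp(\Theta(L(T-\gamma)))$. The lower bound holds for $K=n+1$, without a prompt, and with scores that are almost exact at every point within the allowed noise range. For all budgets from a fixed polynomial up to this lower bound, the optimal KL error is $\Theta(d(T-\gamma))$ per added frame.

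## 1 Introduction

Long videos are usually generated by a network that sees only $n$ frames at a time. Auto-Regressive Video Diffusion Models (AR-VDMs) do this by denoising new frames beside older, cleaner ones. Wang et al. (2025) analyze these models in one framework, Meta-ARVDM. They bound the KL error by noise initialization, score estimation, discretization, and *history forgetting*, which is a conditional mutual information. They also prove a minimax lower bound of $s^2/2$ for three binary variables whose conditional mutual information is at most $s$. If recent frames screen off the past, this obstruction vanishes, and accurate scores give an accurate video in polynomially many steps.

However, their conclusion requires a network that is accurate on clips with very different noise levels. New frames enter at the terminal level $T$, while reference frames are clean. Their two running examples, outpainting and FIFO-Diffusion, can be run without training, on networks that have seen only one shared noise level per clip. Such a network determines the whole law of a Markov video. One might therefore hope that a better sampler extends the guarantee to it.

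In this paper, we show that no efficient black-box sampler does so in the worst case, and we determine the loss. The governing quantity is the *noise gap* $G=T-\gamma$, where $\gamma$ is the spread of noise levels that the network supports. Our contributions are two-fold. Both hold under Assumptions 1–3 below, with $d\ge L\ge C$, $G\ge C\log(ndKT)$, and a sufficiently small uniform score error.

- **The cost of one more frame.** Generating $K>n$ frames takes $\exp(\Theta(LG))$ calls in the worst case. With fewer than $e^{cLG}$ calls, a sampler cannot even make two overlapping $n$-frame clips both look right, although it chooses every frame itself.
- **The error below this cost.** For every budget between a fixed polynomial and $e^{cLG}$, the optimal KL error is $\Theta((K-n)dG)$. A simple auto-regressive sampler attains this order.

## 2 Related Work

**Training-Free Video Extension.** Existing methods use guidance (Ho et al., 2022), a queue of staggered frames (Kim et al., 2024), or synchronized overlapping windows (Park et al., 2026). Diffusion Forcing (Chen et al., 2024) instead trains on unequal noise levels. Zhang et al. (2026) and Sun et al. (2026) prove that particular rules for stitching local scores are inexact. Our lower bound applies to every rule.

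**Hardness of Diffusion Sampling.** The closest result is that of Gupta et al. (2024): posterior sampling from a diffusion model is intractable if one-way functions exist. We borrow their device of storing an input at a coarse scale and its image in the phase of a finely discretized Gaussian. Their sampler must explain a given observation. A video sampler has no observation and can generate in whichever direction is easy, so their theorem does not rule out length extension. We use *claws* (Goldwasser et al., 1988) to block every order of generation. We also obtain matching dependence on $L$ and $G$, and a tight KL rate. Our bounds are unconditional but black-box, while theirs also cover algorithms that read the network's weights. Query bounds for sampling the training distribution itself (Xun and Price, 2026) concern a task of polynomial cost.

**Sampling with Lipschitz Scores.** He et al. (2025) show that Lipschitz scores along the forward process give samplers, and under tail conditions functional inequalities, with exponent $O(L)$. The Langevin part of our upper bound uses this known mechanism, through the heat-flow map of Kim and Milman (2012). The noise distribution in our lower bound is a variant of the classical Riesz-product construction of singular doubling measures.

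## 3 Preliminaries: Video Diffusion Models

A video is a process $(X_k)_{k\in\mathbb Z}$ in $\mathbb R^d$. Frame $k$ at noise level $t$ is
$$X_k^t=e^{-t/2}X_k+\sqrt{1-e^{-t}}\,Z_k,$$
where the $Z_k$ are independent standard Gaussians. Fix $n\ge2$. For $\bar t\in[0,\infty)^n$, let $p_{\bar t}$ be the density of $(X_1^{t_1},\dots,X_n^{t_n})$. Its score is $\nabla\log p_{\bar t}$.

Given a score estimate $\hat s$, a *denoising step* from level $t$ to $t-h$ is
$$z\leftarrow e^{h/2}z+(e^h-1)e^{-h/2}\hat s(z,t)+\sqrt{e^h-1}\,Z,\tag{1}$$
with a fresh standard Gaussian $Z$. Divergences between random variables refer to their laws.

## 4 A Framework for Samplers with Limited Noise Spread

Fix $L,T\ge1$ and $0\le\gamma\le T$, and put $G=T-\gamma$.

**Requirement 1 (Accuracy at spread $\gamma$).** The network $s_\theta$ satisfies
$$\|s_\theta(z,\bar t)-\nabla\log p_{\bar t}(z)\|\le\varepsilon$$
for all $z\in\mathbb R^{nd}$ and all $\bar t$ with $\max_it_i-\min_it_i\le\gamma$. Nothing is assumed at other $\bar t$.

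A *sampler* is any randomized algorithm that knows the parameters, makes at most $Q$ adaptive calls to $s_\theta$, and outputs $Y_{1:K}$. Its other computation is unrestricted. This covers guidance, window averaging, particle methods, and training a student on the network's answers. The case $\gamma=0$ describes an ordinary pretrained model, and $\gamma=T$ describes a trained AR-VDM.

Our upper bounds use the following sampler.

**Algorithm 1.**

1. *Initialization stage.* Draw $n$ standard Gaussian frames. Denoise them together from a level $T'$ to $0$, obtaining $Y_{1:n}$.
2. *Auto-regressive stage.* For $k=n+1,\dots,K$, let $\hat s(z,t)$ be the last block of $s_\theta((Y_{k-n+1:k-1},z),(0,\dots,0,t))$.
   - Draw $z\sim\mathcal N(0,e^GI)$.
   - Repeat $J$ times: $z\leftarrow z+\eta\hat s(z,\gamma)+\sqrt{2\eta}\,Z$.
   - Denoise $z$ from level $\gamma$ to $0$, obtaining $Y_k$.

## 5 Error Analysis under Limited Noise Spread

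**Assumption 1 (Short memory).** The video is stationary. Given the preceding $n-1$ frames, each frame is independent of all earlier ones.

With these frames as references, the history forgetting term is zero.

**Assumption 2 (Lipschitz scores).** For every $\bar t$, the density $p_{\bar t}$ is positive and $C^2$, and $\|\nabla^2\log p_{\bar t}\|_{\rm op}\le L$ everywhere.

This is the smoothness assumption of Wang et al., imposed at all noise vectors.

**Assumption 3 (Terminal level).** We have $\mathbb E\|X_1\|^2\le e^T$. Whenever $t_i\ge T$, we have $\nabla_{z_i}^2\log p_{\bar t}\preceq-I/4$.

Both conditions hold for frames bounded by $B$ once $e^T\ge4B^2$. We assume them in place of boundedness because a Lipschitz score at level $0$ forces unbounded support.

**Theorem 1 (Upper bounds).** Suppose that Assumptions 1–3 and Requirement 1 hold. Let $K>n$ and $\delta\in(0,1)$. There is a fixed polynomial $P$ in $n,d,L,T,K,1/\delta$ such that Algorithm 1, with suitable parameters, has the following guarantees.

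(a) With $J=0$, it makes at most $P$ calls. If $\varepsilon\le1/P$, then
$$\mathrm{KL}(X_{1:K}\|Y_{1:K})\le\delta+\tfrac12(K-n)\,d\,(G+\log L+2).$$

(b) With a larger $J$, it makes at most $Q=Pe^{2(L+1)G}$ calls. If $\varepsilon\le1/Q$, then $\mathrm{TV}(X_{1:K},Y_{1:K})\le\delta$.

The proof is in Appendix A. Part (a) pays for the noise gap with error, and part (b) pays with calls. Our main result shows that every sampler must pay in one of these ways.

**Theorem 2 (Lower bound).** There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $d\ge L\ge C$, $G\ge C\log(nd)$, and $n<K\le e^{cLG}$. Consider any sampler that makes at most $e^{cLG}$ calls. There are a video satisfying Assumptions 1–3 and a network satisfying Requirement 1 with $\varepsilon=\exp(-e^{cG})$ for which
$$\mathrm{KL}(X_{1:K}\|Y_{1:K})\ge c\,(K-n)\,d\,G.\tag{2}$$
Moreover, for every $1\le k\le K-n$,
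$$\mathrm{TV}(X_{k:k+n},Y_{k:k+n})\ge1-e^{-cLG},\tag{3}$$
$$\mathrm{TV}(X_{k:k+n-1},Y_{k:k+n-1})+\mathrm{TV}(X_{k+1:k+n},Y_{k+1:k+n})\ge1-e^{-cLG}.\tag{4}$$

The proof is in Appendix B. Its idea is as follows. Each frame has a coarse part $a_k$ and a fine part $b_k$. For hidden permutations $f$ and $g$, the video approximately satisfies
$$f(a_k)=b_{k+1}=g(a_{k+n}).$$
A clip of $n$ frames contains at most one of these two equations, and its scores at spread $\gamma$ need only forward evaluations of $f$ and $g$. A clip of $n+1$ frames contains both equations, so producing it requires a claw $f(a)=g(a')$. The main difficulty is to hide $\Theta(LG)$ bits while keeping all scores $L$-Lipschitz. We do so with a noise distribution that is spread out at every scale but has little entropy.

**Corollary 3 (Tight rates).** Take $c$ from Theorem 2 and $C$ sufficiently large. Let $K>n$, $d\ge L\ge C$, $G\ge C\log(ndKT)$, and $\varepsilon=\exp(-e^{cG})$. Over all videos and networks satisfying Assumptions 1–3 and Requirement 1:

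1. The number of calls necessary and sufficient for total variation error $1/2$ is $\exp(\Theta(LG))$.
2. For every budget $P\le Q\le e^{cLG}$, with $P$ taken at $\delta=1/2$, the minimax KL error is $\Theta((K-n)dG)$.

*Proof.* For large $C$, we have $P,K\le e^G\le e^{cLG}$, $\log L+2\le G$, and $e^{cG}\ge(2L+3)G$. Thus both theorems apply. ∎

**Effect of the noise gap.** If new frames are started at level $\gamma$, the noise initialization term of Wang et al. is of order $e^G$ per frame in this regime. Corollary 3 shows that the per-frame error can be improved to order $dG$, and no further within $e^{cLG}$ calls. In particular, the auto-regressive half of their score assumption cannot be dropped, even when the shared-level half holds almost exactly.

**Relation to history forgetting.** In the hard video, the law of a single frame is known to the sampler, and the context contains all relevant history. The obstruction lies entirely in the dependence between frames. Thus an efficient sampler can be forced into temporal inconsistency even when the conditional mutual information is zero. By (4), this is visible on clips of the training length.

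## 6 Conclusion

In the regime of Corollary 3, a noise gap $G$ costs either $\Theta(dG)$ nats per added frame or $\exp(\Theta(LG))$ calls. This separates networks trained on widely unequal noise levels from networks trained on a shared level. The result is worst-case and black-box, and its absolute constants are large and unmatched. It leaves open gaps smaller than $C\log(nd)$, and the question of which properties of natural videos make extension easier.

## References

- B. Chen et al. Diffusion Forcing: Next-token prediction meets full-sequence diffusion. NeurIPS, 2024.
- S. Goldwasser, S. Micali, R. Rivest. A digital signature scheme secure against adaptive chosen-message attacks. SIAM J. Comput., 1988.
- S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727, 2024.
- Y. He, Z. Lei, J. Shao, C. Zhang. Improved sampling algorithms and functional inequalities for non-log-concave distributions. arXiv:2507.11236, 2025.
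- J. Ho et al. Video diffusion models. NeurIPS, 2022.
- J. Kim, J. Kang, J. Choi, B. Han. FIFO-Diffusion: Generating infinite videos from text without training. NeurIPS, 2024.
- Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. Math. Ann., 2012.
- J. Park, G. Y. Park, G. Kwon, J. C. Ye. FlowLong: Inference-time long video generation via manifold-constrained Tweedie matching. arXiv:2605.20910, 2026.
- T. Sun et al. Energy-based compositional diffusion planning. arXiv:2606.21646, 2026.
- S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. NeurIPS, 2019.
- J. Wang, F. Zhang, X. Li, V. Y. F. Tan, T. Pang, C. Du, A. Sun, Z. Yang. Error analyses of auto-regressive video diffusion models. arXiv:2503.10704, 2025.
- Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
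- Y. Zhang et al. Compositional visual planning via inference-time diffusion scaling. arXiv:2603.02646, 2026.

## Appendix A. Proof of Theorem 1

We use the following discretization estimate, proved in Appendix D.1.

**Proposition 4.** Let $(\pi_t)$ be the noised versions of a law on $\mathbb R^\ell$, with $L$-Lipschitz scores. Let $\hat s$ be within $\varepsilon$ of these scores everywhere. Start from a law $\mu$ at level $u$, and run (1) down to $0$ in equal steps $h\le1/(4L)$. The output law $\mu_0$ satisfies
$$\mathrm{KL}(\pi_0\|\mu_0)\le\mathrm{KL}(\pi_u\|\mu)+u(4\ell L^2h+\varepsilon^2).$$

**Step 1: The initialization stage.** Put $\vartheta=\delta^2/(9K^2)$ and $T'=T+\log(2nd/\vartheta)$. By convexity and the Gaussian KL formula,
$$\mathrm{KL}(p_{(T',\dots,T')}\|\mathcal N(0,I))\le(ne^T+nd)e^{-T'}\le\vartheta.$$
With polynomially many steps and $P$ large enough, the last term in Proposition 4 is at most $\vartheta$ in every denoising run. Hence $\mathrm{KL}(X_{1:n}\|Y_{1:n})\le2\vartheta$.

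Let $\pi_t^x$ be the law of $X_n^t$ given $X_{1:n-1}=x$. Its score is the last block of $\nabla\log p_{(0,\dots,0,t)}$. Averages over $x$ below use the true law. The second moment of $\pi_\gamma^x$ is at most $e^G+d$ on average.

**Step 2: Proof of part (a).** A density $q$ with $L$-Lipschitz score satisfies
$$q(z')\ge q(z)\exp\big(\langle\nabla\log q(z),z'-z\rangle-L\|z'-z\|^2/2\big).$$
Integrating over $z'$ gives $q(z)\le(L/2\pi)^{d/2}$. Therefore
$$\mathbb E_x\mathrm{KL}(\pi_\gamma^x\|\mathcal N(0,e^GI))\le\frac d2(G+\log L)+\frac{e^G+d}{2e^G}\le\frac d2(G+\log L+2).$$
Proposition 4, Assumption 1, and the chain rule give (a).

**Step 3: Proof of part (b).** The probability flow $\dot z=-\frac12(z+\nabla\log\pi_t^x(z))$ has an $(L+1)/2$-Lipschitz vector field. Run backward, it maps $\pi_T^x$ to $\pi_\gamma^x$ with Lipschitz constant at most $e^{(L+1)G/2}$. By Assumption 3 and Lemma 6, $\pi_\gamma^x$ satisfies $\mathrm{LSI}(\alpha)$ with $\alpha=e^{-(L+1)G}/4$. The case $\gamma=0$ follows by taking a weak limit.

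The score has mean zero, so $\|\nabla\log\pi_\gamma^x(z)\|^2\le L^2\,\mathbb E_{z'\sim\pi_\gamma^x}\|z-z'\|^2$. The log-Sobolev inequality then gives
$$\mathbb E_x\mathrm{KL}(\mathcal N(0,e^GI)\|\pi_\gamma^x)\le4dL^2e^G/\alpha.$$
Choose
$$\eta=\frac{\alpha\vartheta}{16dL^2},\qquad J=\Big\lceil\frac1{\alpha\eta}\log\frac{8dL^2e^G}{\alpha\vartheta}\Big\rceil.$$
The total number of calls is at most $Q$ for a suitable $P$.

By Lemma 7, the Langevin output with exact scores has average KL divergence at most $\vartheta$ from $\pi_\gamma^x$. The KL divergence between the Langevin chains with exact and estimated scores is at most $J\eta\varepsilon^2/4\le1/Q\le\vartheta$. Denoising from $\pi^x_\gamma$ has KL error at most $\vartheta$.

By Pinsker's inequality and the triangle inequality, each transition has average total variation error at most $3\sqrt\vartheta$. Replacing the transitions one at a time bounds the total error by $3K\sqrt\vartheta=\delta$. ∎

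## Appendix B. Proof of Theorem 2

The proof has six steps:

- Choosing the parameters and the noise distribution.
- Constructing the video.
- Verifying the assumptions.
- Constructing the network.
- Bounding the number of claws that a sampler finds.
- Comparing with the true video.

**Step 1: Choosing the parameters and the noise distribution.**

Write $\varphi_w$ for the density of $\mathcal N(0,w^2I_D)$. Functions on $\Gamma=(\mathbb Z/\rho\mathbb Z)^D$ are also regarded as periodic functions on $\mathbb Z^D$. The next proposition is proved in Appendix D.2.

**Proposition 5.** There is an absolute constant $C_1\ge1$ with the following property. Let $D,m\ge1$, $\rho=2^m$, and $N=\rho^D$. There are a probability distribution $\nu$ on $\Gamma$, a set $S\subseteq\Gamma$, and $\kappa\in[N^{-2}/2,N^{-2}]$ such that:

(i) $|S|\le N^{0.008}$, $\nu\ge\kappa$ everywhere, and $\nu=\kappa$ outside $S$. In particular, $\nu(S^c)\le1/N$.

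(ii) For all $x\in\mathbb R^D$ and $w\ge1$,
$$\sum_{u\in\mathbb Z^D}\nu(u)\varphi_w(x-u)\|x-u\|^2\le C_1Dw^2\sum_{u\in\mathbb Z^D}\nu(u)\varphi_w(x-u).$$

Apply it with $D=\lfloor L/(10C_1)\rfloor$ and $m=\lfloor G/7\rfloor$, and set
$$\Lambda=\rho^2e^{\gamma/2},\qquad\sigma=\rho^2\Lambda,\qquad R=\rho^{0.01},\qquad r=\lfloor d/(2D)\rfloor.$$
For large $C$, we have $D,r\ge1$ and $nd\le\rho^{0.001}$, and $\rho$ exceeds any prescribed constant. Consequently,
$$\log N=\Theta(LG),\qquad\log N\le\rho^{0.002},\qquad4d\sigma^2\le\rho^9e^\gamma\le e^T.\tag{5}$$

Let $\psi_w(x)=\sum_{j\in\mathbb Z^D}\varphi_w(x+\rho j)$. Poisson summation gives
$$N\psi_w(x)=\sum_{j\in\mathbb Z^D}e^{-2\pi^2\|j\|^2w^2/\rho^2}e^{2\pi i\langle j,x\rangle/\rho}.$$
Suppose that $w\ge\rho^2/2$. After up to two applications of $w\nabla$, each term with $j\ne0$ has norm at most $e^{-\pi^2\|j\|^2\rho^2/4}$. Summing these bounds yields
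$$\sup_x\|w^k\nabla^k(N\psi_w(x)-1)\|\le e^{-\rho^2}\qquad(k=0,1,2).\tag{6}$$
The same estimate holds in dimension one, with $\rho$ in place of $N$.

**Step 2: Constructing the video.**

Let $f$ be a permutation of $\Gamma$. Draw $W$ uniformly and $\xi,\xi'\sim\nu$, all independent. Let $\mu_f$ be the law of the *labels* $(A,B)=(W+\xi,f(W)+\xi')$. Both marginals are uniform, and
$$N\mu_f(A,B)=\kappa+\sum_{W\in A-S}(\nu(A-W)-\kappa)\,\nu(B-f(W)).\tag{7}$$
Here we used $\sum_W\nu(B-f(W))=1$. Thus $\kappa\le N\mu_f\le1$, and row $A$ of $\mu_f$ depends only on the values of $f$ on $A-S$.

For $\lambda\in\{\Lambda,1\}$, a label $A$ emits a vector in $\mathbb R^D$ with density
$$e_\lambda(x\mid A)=\varphi_\sigma(x)\,\psi_1(x/\lambda-A)/Z_\lambda(A).$$
The normalizer is $Z_\lambda(A)=\psi_w(A)$ with $w^2=1+\sigma^2/\lambda^2$. By (6), $|NZ_\lambda-1|\le e^{-\rho^2}$. Define
$$p_f(a,b)=\sum_{A,B}\mu_f(A,B)\,e_\Lambda(a\mid A)\,e_1(b\mid B).$$
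Its two marginals do not depend on $f$.

Given permutations $f,g$, there is therefore a two-sided Markov chain
$$\cdots\to a_k\to b_{k+1}\to a_{k+n}\to b_{k+n+1}\to\cdots$$
in which every pair $(a_j,b_{j+1})$ has law $p_f$ and every pair $(a_{j+n},b_{j+1})$ has law $p_g$. Take an independent chain for each residue of $k$ modulo $n$. This defines a stationary process $(a_k,b_k)_{k\in\mathbb Z}$.

Take $r$ independent copies of this process, all with the same $f,g$. Frame $X_k$ consists of the $r$ copies of $(a_k,b_k)$ and $d-2Dr$ fresh standard Gaussian coordinates.

**Step 3: Verifying the assumptions.**

The predecessor of $b_k$ in its chain is $a_{k-1}$, and that of $a_k$ is $b_{k-n+1}$. This gives Assumption 1. In each copy, the first $n$ frames split into the independent pairs
$$(a_1,b_2),\dots,(a_{n-1},b_n)\sim p_f,\qquad(a_n,b_1)\sim p_g.\tag{8}$$
It suffices to study one pair.

*Moments.* Let a uniform label $A$ emit $x$. In one coordinate, their joint density is at most $2\varphi_\sigma(x_i)\psi_1(x_i/\lambda-A_i)$, with the one-dimensional versions of these functions. Summing over $A_i$ gives at most $4\varphi_\sigma(x_i)$. Thus $\mathbb E\|X_1\|^2\le4d\sigma^2\le e^T$.

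Put $U(x)=\{u\in\mathbb Z^D:\|u-x\|_\infty\le R\}$. Summing only over labels at circular distance greater than $R$ from $x_i/\lambda$ gives
$$\Pr\big(A\notin U(x/\lambda)\bmod\rho\big)\le4De^{-R^2/2}\le1/N.\tag{9}$$

*The noised density.* A draw from $\mathcal N(0,\sigma^2I)$, noised to level $t$, has covariance $\Sigma_tI$. Given the noised value $z$, its law is $\mathcal N(\beta_tz,\tau_t^2I)$. Here
$$\Sigma_t=e^{-t}\sigma^2+1-e^{-t},\qquad\beta_t=\frac{e^{-t/2}\sigma^2}{\Sigma_t},\qquad\tau_t^2=\frac{\sigma^2(1-e^{-t})}{\Sigma_t}.$$
These formulas imply
$$\Sigma_t\ge1,\qquad\beta_t^2\le1+\tau_t^2,\qquad\tfrac12\min(\sigma^2,e^t-1)\le\tau_t^2\le e^t-1.\tag{10}$$
Noise the pair to levels $t_a,t_b$, and use subscripts $a,b$ accordingly. Set
$$x=\beta_az_a/\Lambda,\qquad y=\beta_bz_b,\qquad w_a^2=1+\tau_a^2/\Lambda^2,\qquad w_b^2=1+\tau_b^2.$$
The noised density is $\varphi_{\sqrt{\Sigma_a}}(z_a)\varphi_{\sqrt{\Sigma_b}}(z_b)H(x,y)$, where
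$$H(x,y)=\sum_{u,v\in\mathbb Z^D}M(u,v)\varphi_{w_a}(x-u)\varphi_{w_b}(y-v),\qquad M(u,v)=\frac{\mu_f(u,v)}{Z_\Lambda(u)Z_1(v)}.\tag{11}$$
The weight $M$ is within a factor $2$ of $N^2\mu_f$. Hence $1/(4N)\le M\le2N$.

*Smoothness.* Write $\partial=(w_a\nabla_x,w_b\nabla_y)$. By (10), $\beta_a/\Lambda\le w_a$ and $\beta_b\le w_b$. So differentiation in $(z_a,z_b)$ is $\partial$ multiplied by a diagonal matrix with entries in $[0,1]$.

Draw $(u,v)$ with probability proportional to its term in (11), and put $\zeta=((x-u)/w_a,(y-v)/w_b)$. The measure $\mu_f$ is a mixture of products of translates of $\nu$. Proposition 5(ii) and the comparison of $M$ with $N^2\mu_f$ give
$$\mathbb E\|\zeta\|^2\le8C_1D.\tag{12}$$
Also, $\partial\log H=-\mathbb E\zeta$ and $\partial^2\log H=-I+\mathrm{Cov}(\zeta)$. The Hessian of the noised log-density therefore has norm at most $2+8C_1D\le L$. This proves Assumption 2.

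*The terminal level.* If $t_a\ge T$, then (5) and (10) give $\Sigma_a\le2$ and $w_a\ge\rho^2/2$. As a function of $x$, $H$ is a positive combination of translates of $\psi_{w_a}$. By (6), the Hessian block of the log-density in $z_a$ is at most $(-\frac12+O(e^{-\rho^2}))I\preceq-I/4$. The same argument applies to $z_b$ when $t_b\ge T$. Different variables in one frame belong to different pairs in (8), so Assumption 3 follows.

**Step 4: Constructing the network.**

Define the *list* $\mathcal L(x)=U(x)-S\subseteq\Gamma$. It has at most $(2R+1)^D|S|\le N^{0.02}$ elements.

The network returns zero when the spread exceeds $\gamma$. Otherwise it computes the Gaussian terms of the score exactly, and it approximates $\mathbb E\zeta$ for each pair as follows.

*Case 1: $e^{t_a}\le\Lambda^2$.* Use $\mathbb E[\zeta\mid u\in U(x)]$. By (7), this needs the permutation only on $\mathcal L(x)$. Here $w_a^2\le2$, and $M$ varies by a factor of at most $8N^2$. Therefore
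$$p:=\Pr(u\notin U(x))=O(N^2De^{-R^2/4}).$$
By Cauchy–Schwarz and (12), conditioning changes the mean by at most
$$2\sqrt{p\,\mathbb E\|\zeta\|^2}=O(NDe^{-R^2/8}).$$

*Case 2: $e^{t_a}>\Lambda^2$.* The bound on the spread gives $e^{t_b}>\rho^4$, so $w_b\ge\rho^2/2$. By (6) and the uniform marginals of $\mu_f$,
$$\sum_B\mu_f(u,B)\frac{\psi_{w_b}(y-B)}{Z_1(B)}=\frac{1+O(e^{-\rho^2})}{N}.$$
Applying $w_b\nabla_y$ to this sum gives a vector of norm $O(e^{-\rho^2})/N$. Hence the second component of $\mathbb E\zeta$ is $O(e^{-\rho^2})$, and we replace it by zero.

The law of $u$ is within a factor $1+O(e^{-\rho^2})$ of the law proportional to $\varphi_{w_a}(x-u)/Z_\Lambda(u)$. We use the latter to compute the first component. By (12), the error is $O(\sqrt D\,e^{-\rho^2})$. No permutation value is needed.

There are $nr$ pairs. By (5), the total error is at most $e^{-R}$, which is at most $\exp(-e^{cG})$ for small $c$. Thus Requirement 1 holds. Each call can be simulated exactly with at most $nrN^{0.02}$ forward evaluations of $f$ and $g$.

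**Step 5: Bounding the number of claws that a sampler finds.**

Say that $(a,b)$ is *$f$-linked* if $f(\mathcal L(a/\Lambda))$ meets $\mathcal L(b)$. Call a triple $(a_k,b_{k+1},a_{k+n})$ *closed* if $(a_k,b_{k+1})$ is $f$-linked and $(a_{k+n},b_{k+1})$ is $g$-linked. A $K$-frame video contains $j_0=r(K-n)$ triples. Define two events:

- $E_1$: some triple is closed.
- $E_2$: all triples are closed, and the $rK$ lists $\mathcal L(a/\Lambda)$ are pairwise disjoint.

Two elements of one list differ by an element of the symmetric set
$$\mathcal D=S-S+\big(\mathbb Z^D\cap[-2R,2R]^D\big)\subseteq\Gamma,\qquad|\mathcal D|\le N^{0.03}.$$

Let $f,g$ be independent uniform permutations. Choose $c$ so that $e^{cLG}\le N^{0.1}$. Simulate the sampler as in Step 4, and then evaluate both permutations on the list of every $a$-variable in its output. The total number of evaluations is at most
$$q=\lceil(Qn+2K)\,rN^{0.02}\rceil\le N^{0.13}.$$

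Call a new evaluation a *hit* if its value differs from an earlier value of the other permutation by an element of $\mathcal D$. Given the past, a new value is uniform on at least $N-q$ points. It is therefore a hit with probability at most $2q|\mathcal D|/N$. A union bound over positions gives
$$\Pr(\text{at least }j\text{ hits})\le(2q^2|\mathcal D|/N)^j\le N^{-0.7j}.$$

A closed triple provides evaluated points $W,W'$ with $f(W)-g(W')\in\mathcal D$. The later of these two evaluations is a hit. If the lists are disjoint, different triples use different evaluations, since each $a$-variable begins at most one triple and ends at most one. Hence
$$\mathbb E_{f,g}\Pr(Y\in E_1)\le N^{-0.7},\qquad\mathbb E_{f,g}\Pr(Y\in E_2)\le N^{-0.7j_0}.\tag{13}$$

**Step 6: Comparing with the true video.**

A pair drawn from $p_f$ is $f$-linked whenever $\xi,\xi'\in S$ and neither label is exceptional in (9). Thus, for all $f,g$,
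$$\text{each link in the true video fails with probability at most }4/N.\tag{14}$$

It remains to show that the true lists are usually disjoint. Start each chain at its $a$-variable in the first $n$ frames. A transition $a\to b\to a'$ can be generated as follows.

1. Draw $W$ from its posterior given $a$.
2. Emit $b$ from $f(W)$ plus fresh $\nu$-noise.
3. Draw $V$ from the posterior, given $b$, of a uniform element that emits $b$ after $\nu$-noise is added.
4. Emit $a'$ from $g^{-1}(V)$ plus fresh $\nu$-noise.

Neither posterior depends on the permutations.

Consider an ideal experiment in which every value of $f$ or $g^{-1}$ is replaced by a fresh uniform element. In it, the labels of the $a$-variables are independent and uniform. The arguments of $f$ are also independent and uniform, and so are those of $g^{-1}$. Revealing the permutations only as needed couples the real and ideal experiments unless an argument or a value of one permutation repeats. This has probability at most $2(rK)^2/N$.

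Outside the exceptional events in (9), two lists can meet only if their labels differ by an element of $\mathcal D+\mathcal D$. In the ideal experiment, this has probability at most $N^{-0.94}$ for each pair. Together with (14), we obtain
$$\mathbb E_{f,g}\Pr(X\notin E_2)\le\frac{8j_0+rK+2(rK)^2}{N}+(rK)^2N^{-0.94}\le N^{-0.7}.\tag{15}$$

By Markov's inequality, some $f,g$ satisfy all three bounds in (13) and (15) with an extra factor $4$. Fix them. Data processing for the indicator of $E_2$ gives
$$\mathrm{KL}(X_{1:K}\|Y_{1:K})\ge\Pr(X\in E_2)\log\frac1{\Pr(Y\in E_2)}-\log2\ge\tfrac14j_0\log N.$$
Since $rD\ge d/4$ and $\log N=Dm\log2$, this proves (2).

Finally, fix $k$ and one copy. Its triple is closed with probability at least $1-8/N$ under $X$, and at most $4N^{-0.7}$ under $Y$. This proves (3).

The triple's $f$-link depends only on frames $k,\dots,k+n-1$, and its $g$-link only on frames $k+1,\dots,k+n$. The two link probabilities sum to at least $2-8/N$ under $X$, and to at most $1+4N^{-0.7}$ under $Y$. Subtracting proves (4). ∎

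## Appendix C. Supporting Lemmas

A density $\pi$ satisfies $\mathrm{LSI}(\alpha)$ if $\mathrm{KL}(\mu\|\pi)\le\frac1{2\alpha}\mathbb E_\mu\|\nabla\log(\mu/\pi)\|^2$ for all $\mu$.

**Lemma 6 (Bakry–Émery criterion and standard consequences).** An $\alpha$-strongly log-concave law on $\mathbb R^\ell$ satisfies $\mathrm{LSI}(\alpha)$, and its covariance has trace at most $\ell/\alpha$. A $b$-Lipschitz image of an $\mathrm{LSI}(\alpha)$ law satisfies $\mathrm{LSI}(\alpha/b^2)$. The property $\mathrm{LSI}(\alpha)$ is preserved under weak limits.

**Lemma 7 (Vempala and Wibisono, 2019).** Let $\pi$ on $\mathbb R^d$ satisfy $\mathrm{LSI}(\alpha)$ and have an $L$-Lipschitz score. If $0<\eta\le\alpha/(4L^2)$, the laws $\mu_j$ of the iteration $z\leftarrow z+\eta\nabla\log\pi(z)+\sqrt{2\eta}\,Z$ satisfy
$$\mathrm{KL}(\mu_j\|\pi)\le e^{-\alpha\eta j}\mathrm{KL}(\mu_0\|\pi)+8\eta dL^2/\alpha.$$

## Appendix D. Proof of Supporting Propositions

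### D.1 Proof of Proposition 4

Put $h'=e^h-1\le2h$. The true reverse kernel from $z$ at level $t$ has density
$$q(y)\propto\pi_{t-h}(y)\exp\big(-\|y-e^{h/2}z\|^2/(2h')\big).$$
It is $1/(2h')$-strongly log-concave. By Tweedie's formula, its mean is $\bar y=e^{h/2}z+h'e^{-h/2}\nabla\log\pi_t(z)$.

The score of $q$ minus that of $\mathcal N(\bar y,h'I)$ equals $\nabla\log\pi_{t-h}$ plus a constant, and it has mean zero under $q$. Its second moment is therefore at most $L^2\mathbb E_q\|y-\bar y\|^2\le2\ell L^2h'$. The Gaussian log-Sobolev inequality gives
$$\mathrm{KL}(q\|\mathcal N(\bar y,h'I))\le\ell L^2h'^2.$$
Using $\hat s$ moves the Gaussian mean by at most $h'\varepsilon$. Since $q$ has mean $\bar y$, this adds at most $h'\varepsilon^2/2$. The chain rule over the $u/h$ steps and data processing finish the proof. ∎

### D.2 Proof of Proposition 5

For $u\in\mathbb Z$, define
$$\mathcal E(u)=\sum_{j=1}^m\big(1-\cos(2\pi u/2^j)\big).$$
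Let $\nu_0$ be the probability distribution on $\Gamma$ proportional to $\prod_ie^{-1500\,\mathcal E(u_i)}$. Its normalizer is at least $1$, since $\mathcal E(0)=0$. Set
$$S=\{\nu_0>N^{-2}\},\qquad\nu\propto\max(\nu_0,N^{-2}).$$
The normalizer of $\nu$ lies in $[1,2]$, which gives the claims about $\kappa$.

*The size of $S$.* The residues $u$ and $u+2^{m-1}$ share the first $m-1$ terms of $\mathcal E$, and their last cosines have opposite signs. For $|b|\le1$, we have $e^{-3(1-b)}+e^{-3(1+b)}\le1+e^{-6}$. Induction on $m$ gives
$$\sum_{u\bmod\rho}e^{-3\mathcal E(u)}\le(1+e^{-6})^m\le\rho^{0.004}.$$
Thus $|S|N^{-0.004}\le\sum_u\nu_0(u)^{1/500}\le N^{0.004}$, proving (i).

*The moment bound.* We first prove (ii) for $\nu_0$. It is a product measure, so we may take $D=1$. Choose $h=2^k$ with $w\le h<2w$. The terms of $\mathcal E$ with $j\le k$ are $h$-periodic, so
$$|\mathcal E(u+h)-\mathcal E(u)|\le\sum_{j>k}2\pi\,2^{k-j}=2\pi.$$
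Let $I_j=\mathbb Z\cap[x+jh,x+(j+1)h)$ and $b_0=3000\pi$. Then $\nu_0(I_j)\le e^{b_0|j|}\nu_0(I_0)$.

Give $u$ probability proportional to $\nu_0(u)e^{-(x-u)^2/(2w^2)}$. The total weight is at least $e^{-2}\nu_0(I_0)$. For $|j|>4b_0$, block $I_j$ therefore has probability at most
$$\exp\big(2+b_0|j|-(|j|-1)^2/2\big)\le e^{-j^2/5}.$$
On $I_j$, we have $|x-u|\le2(|j|+1)w$. Hence $\mathbb E(x-u)^2\le(4(4b_0+1)^2+1)w^2$, which proves (ii) for $\nu_0$.

Inequality (ii) is preserved under translations and positive linear combinations of the weights. A constant function is such a combination of translates of $\nu_0$. So (ii) holds for $\nu_0+N^{-2}$. Finally,
$$\tfrac12(\nu_0+N^{-2})\le\max(\nu_0,N^{-2})\le\nu_0+N^{-2},$$
so (ii) holds for $\nu$ with twice the constant. ∎
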